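# A Factorization Theorem for Sequentially Weakly Continuous Pseudomonotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient methods in infinite dimensions are commonly analyzed for operators that are pseudomonotone and sequentially weakly continuous. We prove that an operator with these two properties, defined on a whole reflexive Banach space, is a positive multiple of a monotone operator in the interior of a closed convex set and is completely continuous at every point outside that set. No norm continuity is assumed. If the operator is nowhere completely continuous, the factorization is global. In that case the factor can be chosen continuous (locally Lipschitz) when the operator is uniformly continuous (Lipschitz) on bounded sets. For strongly pseudomonotone operators, the hypotheses are needed only on a closed convex set whose recession cone contains a weakly null sequence of unit vectors. In Hilbert space, under a uniform noncompactness condition and Lipschitz continuity on bounded sets, we deduce an $o(n^{-1/2})$ last-iterate rate for the extragradient method with small steps.

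**Keywords:** pseudomonotone operator; sequential weak continuity; monotone rescaling; variational inequality; extragradient method

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, $\langle\cdot,\cdot\rangle$ is the pairing of $X^*$ with $X$, and $H$ is a real Hilbert space. Weak convergence is written $\rightharpoonup$. The set $E\subset X$ is nonempty, closed and convex, and $E_\infty=\{v:E+v\subset E\}$ is its recession cone. An operator $A:E\to X^*$ is

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in E$;

(ii) *$\gamma$-pseudomonotone*, where $\gamma\ge0$, if
$$\langle Ax,y-x\rangle\ge0\ \Rightarrow\ \langle Ay,y-x\rangle\ge\gamma\|y-x\|^2\qquad\forall x,y\in E;$$

(iii) *pseudomonotone* if (ii) holds with $\gamma=0$, and *strongly pseudomonotone* if it holds with some $\gamma>0$ [1];

(iv) *sequentially weakly continuous* if $x_n\rightharpoonup x$ in $E$ implies $Ax_n\rightharpoonup Ax$;

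(v) *completely continuous at $x$* if $x_n\rightharpoonup x$ in $E$ implies $\|Ax_n-Ax\|\to0$.

If $B$ is monotone and $\varphi$ is a positive function, then $\varphi B$ is pseudomonotone. We call it a *positive multiple* of $B$. Even in the plane, not every pseudomonotone operator has this form.

For a closed convex set $C\subset E$, let $\mathrm{VI}(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. In $H$, with $P_C$ the metric projection, Korpelevich's extragradient method [2] is
$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=P_C(x_n-\tau Ay_n).\tag{1}$$
For Lipschitz pseudomonotone operators, Ceng, Teboulle and Yao [3] obtained weak convergence assuming complete continuity. That assumption excludes the identity, and Vuong [4] relaxed it to sequential weak continuity. Boţ, Csetnek and Vuong [5] and Tongnoi [6] treated Tseng-type methods under the relaxed assumption.

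Cho [7] added inertia, adaptive steps, a strict pseudocontraction $T$ and a contraction $f$, in order to solve the hierarchical problem
$$x^*\in\Omega:=\mathrm{VI}(C,A)\cap\mathrm{Fix}(T),\qquad\langle x^*-f(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{2}$$
In [7], the operator is pseudomonotone, sequentially weakly continuous, Lipschitz and bounded on all of $H$.

These works aim to reach variational inequalities that are neither monotone nor completely continuous. Yet the model examples, such as $g(x)(Mx+p)$ in [5, Example 2.1], are positive multiples of monotone operators, and a positive factor changes no solution set. This raises the question whether the passage from complete to weak continuity produces anything else.

We keep only the two qualitative hypotheses of [7], pseudomonotonicity and sequential weak continuity, and prove the following.

- If $E=X$ and $A$ is nowhere completely continuous, then $A=\varphi B$ with $\varphi>0$ and $B$ monotone. Both $\varphi$ and $B$ can be chosen continuous (locally Lipschitz) if $A$ is uniformly continuous (Lipschitz) on bounded sets (Theorem 1).
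- If $E=X$ and $K$ is the closed convex hull of the points where complete continuity fails, then $A$ is a positive multiple of a monotone operator on the interior of $K$ (Theorem 2).
- If $A$ is strongly pseudomonotone and $E_\infty$ contains a weakly null sequence of unit vectors, then $A$ is a positive multiple of an operator that is strongly monotone on bounded sets (Theorem 3). This covers the usual complementarity and obstacle constraints.

We obtain no conclusion when weak continuity is assumed only on a bounded set.

For gradients, rescaling is related to Fenchel's problem of convexifying a quasiconvex function; see Kannai [8]. John [9] studied demand relations whose finite subsets can be rescaled to be monotone. Bianchi, Hadjisavvas and Schaible [10] obtained a factorization on $\mathbf R^n$ when both $A$ and $-A$ are pseudomonotone. The closest idea to ours is that of Debreu and Koopmans [11], carried over to operators by Crouzeix and Hassouni [12]: generalized monotonicity of a product over separate variables forces monotonicity of all but one nontrivial factor. We assume no product structure. Instead, weak continuity and noncompactness together supply an extra real variable on which the original operator asymptotically does not depend. Our use of suprema over chains follows Rockafellar's construction of convex potentials [13].

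Section 2 collects the tools. Section 3 proves the factorization theorems. Section 4 applies them to (1) and (2) and gives examples showing why the hypotheses are needed.

## 2. Preliminaries

**Lemma 1.** *A sequentially weakly continuous operator $A:E\to X^*$ is bounded on bounded sets, and $(x,d)\mapsto\langle Ax,d\rangle$ is norm continuous on $E\times X$.*

**Proof.** Every bounded sequence in $E$ has a subsequence converging weakly in $E$. The image of this subsequence converges weakly and is therefore bounded. The second assertion holds because the pairing of a weakly convergent sequence with a norm convergent one converges. □

In the next two lemmas, $C\subset H$ is nonempty, closed and convex, and $N_C$ is its normal cone operator.

**Lemma 2** ([14]). *Let $G:H\to H$ be continuous and monotone. Then $J_\lambda=(I+\lambda(G+N_C))^{-1}$ is a nonexpansive self-map of $H$ for every $\lambda>0$. If $Z=\mathrm{VI}(C,G)\ne\emptyset$, then $J_\lambda u\to P_Zu$ as $\lambda\to\infty$, for every $u\in H$.*

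**Lemma 3** ([2,4]). *Let $A$ be pseudomonotone on $C$ and let $x^*\in\mathrm{VI}(C,A)$. If a step of (1) satisfies $\|Ax_n-Ay_n\|\le L\|x_n-y_n\|$, then*
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\tau^2L^2)\|x_n-y_n\|^2.$$

Now let $A:E\to X^*$ be $\gamma$-pseudomonotone, and put
$$p(x,y)=\langle Ax,x-y\rangle,\qquad q(x,y)=\langle Ay,x-y\rangle+\gamma\|x-y\|^2.$$
Definition (ii) says exactly that
$$q(x,y)>0\ \Rightarrow\ p(x,y)>0.\tag{3}$$
An ordered pair $(x,y)$ with $q(x,y)>0$ is an *arc*, and its *gain* is $r(x,y)=q(x,y)/p(x,y)$. A *chain* is a finite succession of arcs, each starting where the previous one ends. Its gain is the product of their gains. The empty chain from a point to itself has gain $1$.

A *weight* is a function $\varphi:E\to[0,\infty)$ such that
$$\varphi(y)\ge r(x,y)\varphi(x)\quad\text{for every arc }(x,y).$$
Positive constant multiples of weights are weights, and so are finite-valued pointwise suprema of weights.

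**Lemma 4.** *If a weight $\varphi$ is positive at $x$ and $y$, then $B=A/\varphi$ satisfies*
$$\langle Bx-By,x-y\rangle\ge\frac{\gamma\|x-y\|^2}{\max\{\varphi(x),\varphi(y)\}}.$$

**Proof.** If $(x,y)$ is an arc, the claim follows from $p(x,y)/\varphi(x)\ge q(x,y)/\varphi(y)$. The case where $(y,x)$ is an arc is symmetric. If neither pair is an arc, then both $\langle Ax,x-y\rangle$ and $\langle Ay,y-x\rangle$ are at least $\gamma\|x-y\|^2$, and the claim again follows. □

## 3. Results

In this section, $A:E\to X^*$ is sequentially weakly continuous and $\gamma$-pseudomonotone for some $\gamma\ge0$.

**Definition 1.** Let $k$ be a positive integer. A *probe of size $k$* at $x\in E$ is a pair of weakly null sequences $\{w_n\},\{v_n\}\subset E_\infty$ such that
$$\|w_n\|\le k,\qquad\|v_n\|\le1,\qquad\langle A(x+w_n+v_n),v_n\rangle\ge1/k\qquad\forall n.$$
A point is *active* if it has a probe. A probe at $x$ is *inner* if all the points $x+w_n+v_n$ are active. The operator is *uniformly active* if, for every bounded subset of $E$, there is a $k$ such that all its points have probes of size $k$.

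**Lemma 5.** *Let $E=X$. A point $x$ is active if and only if $A$ is not completely continuous at $x$. More precisely, if $d_n\rightharpoonup0$, $\|d_n\|\le k$ and $\|A(x+d_n)-Ax\|\ge1/k$, then $x$ has a probe of size $3k$.*

**Proof.** Complete continuity at $x$ gives $\langle A(x+w_n+v_n),v_n\rangle\to0$ for all weakly null sequences, which rules out a probe.

Conversely, let $\{d_n\}$ be as stated and put $\xi_n=A(x+d_n)-Ax$, so that $\xi_n\rightharpoonup0$. Choose unit vectors $u_n$ with $\langle\xi_n,u_n\rangle=\|\xi_n\|$, and pass to a subsequence with $u_n\rightharpoonup u$. Put $v_n=(u_n-u)/2$ and $w_n=d_n-v_n$. Then $\langle A(x+d_n),v_n\rangle=\|\xi_n\|/2+o(1)$, so a tail of these sequences is the required probe. □

**Remark 1.** Given a probe, write
$$z_n(x,t)=x+w_n+tv_n\in E,\qquad g_n(x,t)=\langle Az_n(x,t),v_n\rangle\qquad(x\in E,\ t\ge0).$$
By Lemma 1, $g_n$ is continuous in $t$. Let $x,y\in E$, let $\{t_n\},\{s_n\}\subset[0,\infty)$ be bounded, and put $z_n=z_n(x,t_n)$ and $z_n'=z_n(y,s_n)$. Then $z_n\rightharpoonup x$ and $z_n'\rightharpoonup y$. Weak continuity of $A$ and weak lower semicontinuity of the norm give
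$$\begin{aligned}p(z_n,z_n')&=p(x,y)+(t_n-s_n)\,g_n(x,t_n)+o(1),\\ q(z_n,z_n')&\ge q(x,y)+(t_n-s_n)\,g_n(y,s_n)-o(1).\end{aligned}\tag{4}$$
In what follows, such sequences need only be defined for large $n$.

**Lemma 6.** *Fix a probe and an arc $(x,y)$. Let $0<\rho<r(x,y)$ and $p(x,y)<\sigma<q(x,y)/\rho$. Suppose that $\{t_n\}\subset[0,\infty)$ is bounded and that $m_n=g_n(x,t_n)$ satisfies $\liminf m_n>0$. Then*
$$g_n(y,t_n+\sigma/m_n)>\rho m_n\quad\text{for all large }n.$$

**Proof.** Apply (4) with $s_n=t_n+\sigma/m_n$. For large $n$ we have $p(z_n,z_n')=p(x,y)-\sigma+o(1)<0$. Hence $q(z_n,z_n')\le0$ by (3). The second line of (4) now gives
$$g_n(y,s_n)/m_n\ge q(x,y)/\sigma-o(1),$$
and $q(x,y)/\sigma>\rho$. □

**Lemma 7.** *Let $x$ be active. Every arc starting at $x$ ends at an active point, and every chain from $x$ to $x$ has gain at most $1$.*

**Proof.** Fix a probe of size $k$ at $x$. For an arc $(x,y)$, Lemma 6 with $t_n=1$ yields a bounded sequence $s_n\ge1$ with $\liminf g_n(y,s_n)>0$. Thus tails of $\{w_n+(s_n-1)v_n\}$ and $\{v_n\}$ form a probe at $y$.

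Suppose that a chain $x=x^0,x^1,\dots,x^\ell=x$ has gain greater than $1$. Choose $0<\rho_i<r(x^{i-1},x^i)$ with $\rho:=\rho_1\cdots\rho_\ell>1$, and choose corresponding numbers $\sigma_i$ as in Lemma 6. Put
$$S=\sum_{i=1}^\ell\frac{\sigma_i}{\rho_1\cdots\rho_{i-1}}.$$
Let $\{t_n\}$ be bounded, with $g_n(x,t_n)\ge m>0$ for large $n$. Applying Lemma 6 along the chain gives $t_n'\in[t_n,t_n+S/m]$ with $g_n(x,t_n')\ge\rho m$ for large $n$.

Start with $t_n=1$ and $m=1/k$, and go around the chain $j$ times. For every $j$ we obtain an index $n$ and a number $t$ such that
$$1\le t\le1+\frac{kS}{1-\rho^{-1}},\qquad g_n(x,t)\ge\rho^j/k.$$
So $A$ is unbounded on a bounded set, contrary to Lemma 1. □

Lemma 7 controls closed chains. It does not bound the gains of chains between two different points, and a weight requires such bounds. We obtain them by applying Lemma 7 at the points of an inner probe and using the extra variable a second time.

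**Lemma 8.** *There is a weight $\varphi$ on $E$ with the following properties.*

*(a) It is bounded on bounded sets.*

*(b) For each $k$, it is bounded away from zero on the set of points of norm at most $k$ that have an inner probe of size $k$.*

*(c) If $A$ is uniformly continuous (Lipschitz) on bounded sets, then so is $\max\{\varphi,a\}$ for every $a>0$.*

**Proof.** Fix $k$. Consider a point $x^\circ$ with $\|x^\circ\|\le k$ and an inner probe of size $k$ at $x^\circ$. Put $x_n^\circ=z_n(x^\circ,1)$ and $c_n=g_n(x^\circ,1)\ge1/k$. Define
$$\psi_n(z)=c_n\sup\{\text{gains of chains from }x_n^\circ\text{ to }z\}\in[0,\infty],$$
where $\sup\emptyset=0$. Since $x_n^\circ$ is active, Lemma 7 and concatenation of chains give
$$\psi_n(x_n^\circ)=c_n,\qquad\psi_n(z')\ge r(z,z')\psi_n(z)\quad\text{for every arc }(z,z').\tag{5}$$

Call $a>0$ *admissible at $x\in E$* if, for some such point $x^\circ$ and probe, there is a bounded sequence $t_n>0$ with
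$$a\le t_n\,g_n(x,t_n)\le\psi_n(z_n(x,t_n))\quad\text{for all large }n.\tag{6}$$
Let $\varphi_k(x)$ be the supremum of the numbers admissible at $x$, or $0$ if there are none. Taking $t_n=1$ shows that
$$\varphi_k(x^\circ)\ge1/k.\tag{7}$$
Whenever (6) holds, we abbreviate $z_n=z_n(x,t_n)$, $m_n=g_n(x,t_n)$ and $a_n=t_nm_n$. Note that $\liminf m_n>0$.

**Step 1.** *The function $\varphi_k$ is bounded on bounded sets.*

Assume (6). If $(z_n,x_n^\circ)$ is an arc, then (5) gives $c_n\ge r(z_n,x_n^\circ)a_n$. Whether or not it is an arc, we therefore have
$$\frac{q(z_n,x_n^\circ)}{c_n}\le\frac{\max\{p(z_n,x_n^\circ),0\}}{a_n}.$$
By (4) and the inequality $(t_n-1)m_n\le a_n$,
$$\begin{aligned}q(z_n,x_n^\circ)&\ge(t_n-1)c_n-\|Ax^\circ\|\|x-x^\circ\|-o(1),\\ p(z_n,x_n^\circ)&\le a_n+\|Ax\|\|x-x^\circ\|+o(1).\end{aligned}$$
Consequently,
$$\limsup_{n\to\infty}t_n\le2+\Big(k\|Ax^\circ\|+\frac{\|Ax\|}{a}\Big)\|x-x^\circ\|.$$
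By Lemma 1, there is a number $\bar t=\bar t(k,R,a)$, independent of $x^\circ$ and of the probe, such that (6) and $\|x\|\le R$ imply
$$t_n\le\bar t\quad\text{for all large }n.\tag{8}$$
If $a\ge1$, we may use $\bar t=\bar t(k,R,1)$, and (6) yields
$$a\le\bar t\,\sup\{\|Au\|:u\in E,\ \|u\|\le R+k+\bar t\}.$$
This proves the claim.

**Step 2.** *The function $\varphi_k$ is a weight.*

Assume (6), let $(x,y)$ be an arc, and choose $\rho$ and $\sigma$ as in Lemma 6. The continuous function $s\mapsto s\,g_n(y,s)$ vanishes at $0$. For large $n$, it exceeds $\rho a_n$ at $s=t_n+\sigma/m_n$, by Lemma 6. Hence there is $s_n$ with
$$0<s_n<t_n+\sigma/m_n,\qquad s_n\,g_n(y,s_n)=\rho a_n.$$
The sequence $\{s_n\}$ is bounded. Put $z_n'=z_n(y,s_n)$ and $h_n=(t_n-s_n)m_n$, so that $h_n>-\sigma$. Since $(t-s)/s\ge(t-s)/t$ for all $s,t>0$,
$$(t_n-s_n)g_n(y,s_n)=\rho a_n\frac{t_n-s_n}{s_n}\ge\rho h_n.$$
Thus (4) gives
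$$p(z_n,z_n')=p(x,y)+h_n+o(1),\qquad q(z_n,z_n')\ge q(x,y)+\rho h_n-o(1).$$
Recall that $q(x,y)>\rho\sigma>\rho\,p(x,y)$. For large $n$ it follows that
$$q(z_n,z_n')>0,\qquad q(z_n,z_n')>\rho\,p(z_n,z_n').$$
So $(z_n,z_n')$ is an arc of gain greater than $\rho$. By (5) and (6),
$$\psi_n(z_n')\ge\rho a_n=s_n\,g_n(y,s_n)\ge\rho a.$$
Hence $\rho a$ is admissible at $y$. Letting $\rho\uparrow r(x,y)$ and taking the supremum over $a$ gives $\varphi_k(y)\ge r(x,y)\varphi_k(x)$.

**Step 3.** *Property (c) holds for $\varphi_k$.*

Fix $R,a>0$, and let $\bar t=\bar t(k,R,a)$. On $\{u\in E:\|u\|\le R+k+\bar t\}$, let $M\ge1$ bound $\|A\|$ and let $\omega$ be a nondecreasing modulus of continuity of $A$. Put
$$\mu=a/\bar t,\qquad\Lambda=1/\mu+2M/\mu^2.$$
Let $x,y\in E$ have norm at most $R$, and put $\delta=\|x-y\|$. For $h>0$ put $\eta=\omega(\delta+h)$, and suppose that
$$h<a/M,\qquad\eta\le\mu/2,\qquad4M\delta\le\mu h,\qquad2\Lambda\bar t\,\eta\delta\le h^2.\tag{9}$$
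We claim that
$$\big|\max\{\varphi_k(x),a\}-\max\{\varphi_k(y),a\}\big|\le\bar t\eta+Mh.\tag{10}$$

Let $b\ge a$ be admissible at $x$, with sequence $\{t_n\}$, and let $n$ be large. By (6) and (8), $m_n\ge\mu$ and $a/M\le t_n\le\bar t$. Put
$$s_n=t_n-h>0,\qquad z_n'=z_n(y,s_n),\qquad m_n'=g_n(y,s_n).$$
Then $\|Az_n-Az_n'\|\le\eta$. It follows that
$$|m_n-m_n'|\le\eta,\qquad m_n'\ge\mu/2,\qquad\Big\|\frac{Az_n}{m_n}-\frac{Az_n'}{m_n'}\Big\|\le\Lambda\eta.$$
Since $z_n-z_n'=x-y+hv_n$, we have
$$P:=\frac{p(z_n,z_n')}{m_n}=h+\Big\langle\frac{Az_n}{m_n},x-y\Big\rangle,\qquad Q:=\frac{q(z_n,z_n')}{m_n'}\ge h+\Big\langle\frac{Az_n'}{m_n'},x-y\Big\rangle.$$
Therefore $Q\ge h-2M\delta/\mu\ge h/2$ and $P\le Q+\Lambda\eta\delta$. In particular $(z_n,z_n')$ is an arc, and
$$0<\frac PQ\le1+\frac{2\Lambda\eta\delta}{h}\le1+\frac h{\bar t}\le\frac{t_n}{s_n}.$$
By (5) and (6),
$$\psi_n(z_n')\ge\frac{m_n'Q}{m_nP}\,t_nm_n\ge s_nm_n'\ge b-\bar t\eta-Mh.$$
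Thus $\varphi_k(y)\ge b-\bar t\eta-Mh$. Taking the supremum over $b$ and then exchanging $x$ and $y$ proves (10).

For every sufficiently small $h>0$, conditions (9) hold for all sufficiently small $\delta$. So (10) gives uniform continuity. If $\omega(s)=Ls$, choose $\kappa\ge4M/\mu$ with $2\Lambda\bar tL(1+\kappa)\le\kappa^2$. Then (9) holds with $h=\kappa\delta$ for all sufficiently small $\delta>0$, and the right side of (10) is a constant times $\delta$. Subdividing segments gives the Lipschitz property on the convex set $\{x\in E:\|x\|\le R\}$.

**Step 4.** *Construction of $\varphi$.*

By Step 1, we can choose $\varepsilon_k>0$ such that $\varepsilon_k\varphi_k(x)\le1/k$ whenever $\|x\|\le k$. Put $\varphi=\sup_k\varepsilon_k\varphi_k$. On a bounded set, $\max\{\varphi,a\}$ is the maximum of finitely many of the functions $\max\{\varepsilon_k\varphi_k,a\}$. Hence (a) and (c) follow from Steps 1 and 3. Step 2 shows that $\varphi$ is a weight, and (7) gives (b). □

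**Theorem 1.** *Let $E$ be a nonempty closed convex subset of a reflexive Banach space $X$, and let $A:E\to X^*$ be pseudomonotone and sequentially weakly continuous. Suppose that every point of $E$ is active; for $E=X$, this means that $A$ is nowhere completely continuous. Then*
$$A=\varphi B,$$
*where $B:E\to X^*$ is monotone and $\varphi:E\to(0,\infty)$ is bounded on bounded sets. The factorization can be chosen so that the following also hold.*

*(i) If $A$ is uniformly continuous on bounded sets, then $\varphi$ and $B$ are continuous.*

*(ii) If $A$ is Lipschitz on bounded sets, then $\varphi$ and $B$ are locally Lipschitz.*

*(iii) If $A$ is uniformly active, then $\varphi$ is bounded away from zero on bounded sets. If $A$ is also Lipschitz on bounded sets, then so are $\varphi$ and $B$.*

**Proof.** Every probe is inner, so the weight $\varphi$ of Lemma 8 is positive on $E$. By Lemma 4, $B=A/\varphi$ is monotone.

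Under the hypothesis of (i), $\varphi$ is the uniform limit of the continuous functions $\max\{\varphi,a\}$ as $a\downarrow0$, so it is continuous. Each point then has a neighborhood on which $\varphi=\max\{\varphi,a\}$ for some $a>0$, and this gives (ii).

In (iii), Lemma 8(b) gives the lower bound. Hence on each bounded set $\varphi=\max\{\varphi,a\}$ for some $a>0$, and Lemma 8(c) applies. In each case the assertion about $B$ follows by division. □

Among sequentially weakly continuous operators on $X$ that are nowhere completely continuous, the pseudomonotone ones are therefore exactly the positive multiples of monotone operators. The next theorem drops the noncompactness hypothesis.

**Theorem 2.** *Let $X$ be a reflexive Banach space, and let $A:X\to X^*$ be pseudomonotone and sequentially weakly continuous. Let $\Sigma$ be the set of points at which $A$ is not completely continuous, and let $K$ be its closed convex hull. Then there is a function $\varphi:\operatorname{int}K\to(0,\infty)$, bounded on bounded sets, such that $A/\varphi$ is monotone on $\operatorname{int}K$. The interior of $K$ is nonempty if $A$ is nonzero at some point of $\Sigma$.*

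**Proof.** Take $\gamma=0$. By Lemma 5, $\Sigma$ is the set of active points.

Let $y\in\operatorname{int}K$ with $Ay\ne0$. We show that $y$ has an inner probe. The affine function $\langle Ay,\cdot-y\rangle$ is positive somewhere on $K$, and hence at some $x\in\Sigma$. So $(x,y)$ is an arc, and by Lemma 7 the point $y$ has a probe, of size $k$ say.

Put $d_n=w_n+v_n$ and fix $0<\varepsilon<\min\{1/k,q(x,y)\}$. The continuous function
$$s\mapsto\max\{\langle A(y+sd_n),v_n\rangle,\ \langle A(y+sd_n),d_n\rangle\}$$
is $o(1)$ at $s=0$ and at least $1/k$ at $s=1$. For large $n$, it equals $\varepsilon$ at some $s_n\in(0,1)$. Put $y_n=y+s_nd_n$, so that $y_n\rightharpoonup y$. Then
$$q(x,y_n)=\langle Ay_n,x-y\rangle-s_n\langle Ay_n,d_n\rangle\ge q(x,y)-\varepsilon-o(1).$$
Thus $(x,y_n)$ is an arc for large $n$, and $y_n$ is active by Lemma 7.

Pass to a subsequence on which the maximum at $s_n$ is always attained by the same entry. Put $v_n'=v_n$ if it is the first entry, and $v_n'=d_n/(k+1)$ if it is the second. Then $\|v_n'\|\le1$ and $\langle Ay_n,v_n'\rangle\ge\varepsilon/(k+1)$. Hence tails of $\{s_nd_n-v_n'\}$ and $\{v_n'\}$ form an inner probe at $y$.

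The weight of Lemma 8 is therefore positive at every point of $\operatorname{int}K$ where $A\ne0$. No arc starts or ends at a zero of $A$, so we may redefine the weight to be $1$ at the zeros. Lemma 4 gives the factorization.

Finally, let $x\in\Sigma$ with $Ax\ne0$. The set $\{y:\langle Ay,x-y\rangle>0\}$ is open by Lemma 1 and is contained in $\Sigma$ by Lemma 7. It is nonempty, since it contains $x-tu$ when $\langle Ax,u\rangle>0$ and $t>0$ is small. □

**Theorem 3.** *Let $E$ be a nonempty closed convex subset of a reflexive Banach space, and suppose that $E_\infty$ contains a weakly null sequence of unit vectors. Let $A:E\to X^*$ be strongly pseudomonotone and sequentially weakly continuous. Then $A$ is uniformly active, and Theorem 1 holds with an operator $B$ that is strongly monotone on every bounded subset of $E$.*

**Proof.** Let $\gamma>0$ be as in definition (ii), and let $\{v_n\}$ be the given sequence. Fix $x\in E$ and $\varepsilon\in(0,1)$. We first find $u\in E$ such that $\|u-x\|\le\varepsilon$ and
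$$\langle Au,x+v_n-u\rangle\ge0\quad\text{for all large }n.$$
If $x\in\mathrm{VI}(E,A)$, take $u=x$. Otherwise, choose $y\in E$ with $\langle Ax,y-x\rangle<0$ and take $u=x+t(y-x)$ with $t>0$ small. Then $\langle Au,x-u\rangle>0$, while $\langle Au,v_n\rangle\to0$.

Strong pseudomonotonicity now gives $\langle A(x+v_n),x+v_n-u\rangle\ge\gamma(1-\varepsilon)^2$ for large $n$. Hence
$$\liminf_{n\to\infty}\langle A(x+v_n),v_n\rangle\ge\gamma(1-\varepsilon)^2-\varepsilon\|Ax\|.$$
Letting $\varepsilon\downarrow0$ shows that the lower limit is at least $\gamma$. So for any integer $k\ge2/\gamma$, every point has a probe of size $k$ with $w_n=0$.

Carry out the proof of Theorem 1 with this value of $\gamma$. Lemma 4 and the upper bounds for $\varphi$ give strong monotonicity on bounded sets. □

**Remark 2.** The condition on $E$ in Theorem 3 holds when $E=X$ is infinite-dimensional. It also holds for the nonnegative cones of $\ell^p$ and $L^p(0,1)$ with $1<p<\infty$, and for nonempty obstacle sets $\{u\in H_0^1:u\ge\chi\}$. In the latter cases one takes nonnegative unit vectors with disjoint supports.

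## 4. Applications

The construction of $\varphi$ is not a numerical procedure. However, its existence gives information about algorithms that never evaluate it.

Lemma 3 yields a rate only for the best of the first $n$ extragradient iterates. For monotone operators, rates for the last iterate were proved by Gorbunov, Loizou and Gidel [15] without constraints, and by Cai, Oikonomou and Zheng [16] with constraints. We adapt the argument of [16].

**Corollary 1.** *Let $E\subset H$, and let $A:E\to H$ be pseudomonotone, sequentially weakly continuous, uniformly active and Lipschitz on bounded sets. Let $C\subset E$ be closed and convex with $\mathrm{VI}(C,A)\ne\emptyset$, and let $x_0\in C$. There is $\tau_0>0$, depending on $A$, $C$ and $x_0$, such that for $0<\tau\le\tau_0$ the iterates (1) satisfy*
$$\operatorname{dist}\big(0,Ax_n+N_C(x_n)\big)=o(n^{-1/2}).$$

**Proof.** Fix $x^*\in\mathrm{VI}(C,A)$, and write $A=\varphi B$ as in Theorem 1(iii). Put
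$$S=\{x\in C:\|x-x^*\|\le\|x_0-x^*\|+1\}.$$
Choose $L\ge1$ such that, on $S$, the maps $A$, $B$ and $\varphi$ are $L$-Lipschitz, $\|A\|\le L$ and $1/L\le\varphi\le L$. Let $\tau_0=1/(2L^2)$.

If $x_n\in S$, then $\|y_n-x_n\|\le\tau L\le1$. Induction with Lemma 3 therefore shows that all $x_n$ and $y_n$ lie in $S$, and that $\sum\|x_n-y_n\|^2<\infty$. Also, $\|x_{n+1}-y_n\|\le\tau L\|x_n-y_n\|$.

For a given $n$, put $\alpha=\tau\varphi(x_n)$, $\beta=\tau\varphi(y_n)$, $\theta_n=\alpha/\beta$, and
$$a=\frac{x_n-y_n}{\alpha},\qquad b=\frac{x_n-x_{n+1}}{\beta},\qquad u_{n+1}=b+Bx_{n+1}-By_n.$$
By (1), $a-Bx_n\in N_C(y_n)$ and $u_{n+1}\in Bx_{n+1}+N_C(x_{n+1})$. For $n\ge1$, these inclusions and the monotonicity of $B$ give
$$\langle u_n-Bx_n,\alpha a\rangle\ge0,\qquad\langle a-Bx_n,\beta b-\alpha a\rangle\ge0,\qquad\langle Bx_n-u_{n+1},\beta b\rangle\ge0.$$
Adding them yields $\langle u_{n+1},b\rangle\le\theta_n\langle u_n-a,a\rangle+\langle a,b\rangle$. Hence
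$$\begin{aligned}\|u_{n+1}\|^2&\le\|u_{n+1}-b\|^2-\|a-b\|^2+2\theta_n\langle u_n-a,a\rangle+\|a\|^2\\&\le\|u_{n+1}-b\|^2-\|a-b\|^2+\|u_n\|^2+(\theta_n-1)^2\|a\|^2.\end{aligned}$$
We have $\|u_{n+1}-b\|\le L\beta\|\theta_na-b\|$ and $L\beta\le1/2$, so
$$\|u_{n+1}-b\|^2\le\|a-b\|^2+(\theta_n-1)^2\|a\|^2.$$
Since $x_n=P_C(x_n+\alpha(u_n-Bx_n))$ and $P_C$ is nonexpansive, we also have $\|a\|\le\|u_n\|$. Therefore
$$\|u_{n+1}\|^2\le\big(1+2(\theta_n-1)^2\big)\|u_n\|^2.$$

Because $|\theta_n-1|\le L^2\|x_n-y_n\|$, the product $\Pi=\prod_n(1+2(\theta_n-1)^2)$ is finite. Moreover, $\|u_{n+1}\|=O(\|x_n-y_n\|)$, so $\sum\|u_n\|^2<\infty$. It follows that
$$\frac n2\|u_n\|^2\le\Pi\sum_{n/2\le j\le n}\|u_j\|^2\to0.$$
Since $\varphi(x_n)u_n\in Ax_n+N_C(x_n)$ and $\varphi(x_n)\le L$, the result follows. □

We next return to problem (2). A map $T:H\to H$ is a *$\zeta$-strict pseudocontraction*, where $0\le\zeta<1$, if $F=I-T$ satisfies
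$$\langle Fx-Fy,x-y\rangle\ge\frac{1-\zeta}2\|Fx-Fy\|^2\qquad\forall x,y\in H.$$
Adding a monotone operator can destroy pseudomonotonicity. The factor $\varphi$ removes this difficulty and allows the two constraints in (2) to be merged.

**Corollary 2.** *Let $A:H\to H$ be pseudomonotone, sequentially weakly continuous, uniformly continuous on bounded sets and nowhere completely continuous. Let $\varphi$ be as in Theorem 1. Then $A+\varphi F$ is pseudomonotone for every monotone $F:H\to H$.*

*If $C$ is closed and convex, $T$ is a strict pseudocontraction and $\Omega\ne\emptyset$, then*
$$\Omega=\mathrm{VI}\big(C,A+\varphi(I-T)\big).$$
*In that case, for every contraction $f:H\to H$ and every $\varepsilon>0$, the set $\mathrm{VI}\big(C,A+\varphi[I-T+\varepsilon(I-f)]\big)$ consists of one point $x_\varepsilon$. As $\varepsilon\downarrow0$, this point converges in norm to the solution of (2).*

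**Proof.** The first assertion follows from $A+\varphi F=\varphi(B+F)$.

Put $G=B+I-T$, which is continuous and monotone. Clearly $\Omega\subset\mathrm{VI}(C,G)$. Conversely, let $x\in\mathrm{VI}(C,G)$ and $u\in\Omega$. Then
$$0\ge\langle Gx,x-u\rangle\ge\langle Bu,x-u\rangle+\frac{1-\zeta}2\|x-Tx\|^2.$$
Since $\langle Bu,x-u\rangle\ge0$, we get $x=Tx$, and hence $x\in\Omega$.

In the notation of Lemma 2, the regularized problem is $x=J_{1/\varepsilon}f(x)$. It has a unique solution by the contraction principle. The solution of (2) is the unique point with $x^*=P_\Omega f(x^*)$. If $\delta<1$ is the contraction constant of $f$, then
$$(1-\delta)\|x_\varepsilon-x^*\|\le\|J_{1/\varepsilon}f(x^*)-P_\Omega f(x^*)\|\to0.\qquad\square$$

We close with three examples in $\ell^2$, whose standard basis is denoted by $\{e_j\}$.

**Example 1** (the factor need not be constant). The operator $Ax=(2+\sin x_1)x$ is $1$-pseudomonotone, sequentially weakly continuous and Lipschitz on bounded sets. It is not monotone on the line $\mathbf Re_1$.

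**Example 2** (neither noncompactness nor weak continuity can be dropped). Let
$$Ax=e_1+\nu(x_1)e_2,\qquad\nu(t)=\min\{1,\max\{-t,0\}\}.$$
This operator is bounded, Lipschitz and completely continuous everywhere.

To check pseudomonotonicity, put $d=y-x$ and assume $d_1+\nu(x_1)d_2\ge0$. If $d_1,d_2\ge0$, then $d_1+\nu(y_1)d_2\ge0$. Otherwise $d_1d_2\le0$, so $(\nu(y_1)-\nu(x_1))d_2\ge0$ and the same conclusion holds.

Suppose that $\lambda A$ were monotone for a positive function $\lambda$. Comparing $te_2$ with $e_1$ and with $-e_1$ gives
$$\lambda(e_1)\ge\lambda(te_2)\ge(1+t)\lambda(-e_1)\qquad\forall t>0,$$
which is impossible.

The operator $A'x=(2-e^{-\|x\|})Ax$ is Lipschitz, pseudomonotone and nowhere completely continuous. It is not a positive multiple of a monotone operator either. It satisfies $\|A'x\|\le\liminf\|A'x_n\|$ whenever $x_n\rightharpoonup x$. So this substitute for weak continuity, used for instance in [17], does not suffice in Theorem 1.

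**Example 3** (both regimes of Theorem 2 occur for one operator). We use a truncation retraction of the kind studied by Benyamini [18]. Put $S_j(x)=\sum_{i\le j}x_i^2$ and
$$(Ax)_j=\operatorname{sign}(x_j)\big(\min\{S_j(x),1\}-\min\{S_{j-1}(x),1\}\big)^{1/2}.$$
Each coordinate is a continuous function of finitely many variables, and $\|Ax\|=\min\{\|x\|,1\}$. Hence $A$ is sequentially weakly continuous.

On the closed unit ball, $A$ is the identity. If $\|x\|\ge1$ and $x_n\rightharpoonup x$, then $Ax_n\rightharpoonup Ax$ and $\|Ax_n\|\le\|Ax\|$, so $Ax_n\to Ax$. Thus $\Sigma$ is the open unit ball.

To see that $A$ is pseudomonotone, let $j(x)$ be the first index with $S_j(x)>1$, or $\infty$ if there is none. When $j=j(x)$ is finite, put $t(x)=|x_j|-|(Ax)_j|$. Order two points so that $j:=j(x)\le j(y)$, with $t(x)\ge t(y)$ if the indices are equal and finite.

If $j$ is finite, the projection of $y$ onto the first $j$ coordinates has the form $u+se_j$ with $\|u\|\le1$ and $|s|\le t(x)$. Therefore
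$$\langle Ax,y\rangle\le1+t(x)|(Ax)_j|=\langle Ax,x\rangle.$$
If $j=\infty$, both points lie in the unit ball. In either case, $\langle Ax,y-x\rangle$ and $\langle Ay,x-y\rangle$ are not both positive.

Now let $x,y$ be any points with $\langle Ax,y-x\rangle\ge0$. If $x\ne0$, apply the preceding fact to $x$ and $y+\varepsilon Ax$ and let $\varepsilon\downarrow0$. This gives $\langle Ay,y-x\rangle\ge0$. If $x=0$, that inequality is immediate.

Finally, $A$ is not a positive multiple of a monotone operator on all of $\ell^2$. If $\lambda A$ were monotone with $\lambda>0$, then comparing $e_1+te_2$ with $2e_1$ and with $e_2$ would give
$$\lambda(2e_1)\ge\lambda(e_1+te_2)\ge(t-1)\lambda(e_2)\qquad\forall t>0.$$
So the factorization of Theorem 2 does not extend to the whole space in general.
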